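# Identifiability Scaling Laws for Blind Deconvolution of Random Integer Sequences at a Fixed Signal-to-Noise Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study recovery of two unknown sequences from their linear convolution under adversarial noise. The signal-to-noise ratio is a large constant that does not grow with the lengths. The source has independent, identically distributed symbols from a finite integer alphabet. Recovery means that all but a small fraction of the symbols are determined, up to a shift and a symmetry of the alphabet.

We prove a scaling law that trades the probability of recovery against the size of the class of admissible channels. If the true channel has a large enough information rate, and the logarithm of the size of the class is below the source entropy by a margin linear in the length, then the failure probability is exponentially small. The channels may have any length. For general classes the entropy threshold cannot be raised.

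We deduce that two independent symmetric Bernoulli sequences are determined in this sense, up to exchange, except with probability exponentially small in the shorter length. A Bernoulli source is also recovered through a Gaussian channel of comparable length, given a bound on the channel energy. One ingredient is that only $e^{o(N)}$ integer polynomials of degree below $N$ have Mahler measure $o(\sqrt N)$. The results concern identifiability and give no efficient algorithm.

## I. Introduction

A source $x$ of length $n$, with symbols in a finite alphabet $\mathcal A$, passes through an unknown channel $y$ from a class $\mathcal Y$. The receiver observes $z=x\star y+e$ and knows only that $\|e\|\le\sigma\sqrt n/2$. Blind deconvolution is the feasibility problem

$$
\text{find }(x',y')\quad\text{subject to}\quad \|x'\star y'-z\|\le\sigma\sqrt n/2,\quad x'\in\mathcal A^n,\quad y'\in\mathcal Y. \tag{P}
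$$

Choudhary and Mitra [1] proposed to measure the identifiability of bilinear inverse problems by *scaling laws*, which bound the probability that a random input is ambiguous in terms of the complexity of the competing solutions. Their motivating example is a binary transmission through a random channel. Their law for Bernoulli inputs [1, Theorem 4] needs the rank two null space of the lifted map to have small metric entropy. For convolution of sequences of equal length, that null space contains every matrix $xy^T-yx^T$, and the bound is vacuous. With noise one must also control all rank two matrices that are merely close to being annihilated.

A simple example shows the difficulty. Write sequences as polynomials in $t$, let $g,h$ have coefficients $\pm1$, and put

$$
x=(1+t)g(t^2),\quad y=(1-t)h(t^2),\quad x'=(1-t)g(t^2),\quad y'=(1+t)h(t^2). \tag{1}
$$

All four sequences are binary and $xy=x'y'$. Thus one competing channel can confuse $2^{n/2}$ sources. To take a union bound over nearly $2^n$ competitors, we need each to confuse almost none, even with noise. We show that this is true apart from arithmetic exceptions resembling (1), and that the exceptions are few.

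### A. Contributions

1. We prove a dichotomy for any two real channels, one of which has a large information rate. Either they confuse few pairs of bounded integer sequences, or all such pairs obey exact linear relations whose coefficients have small Mahler measure (Theorem 1).
2. We show that the number of integer polynomials of degree below $N$ and Mahler measure at most $T$ becomes exponential exactly when $T$ reaches the order $\sqrt N$ (Theorem 2).
3. For i.i.d. sources on a finite integer alphabet we obtain a scaling law at a large fixed information rate (Theorem 3). Its threshold for $\log|\mathcal Y|$ is the source entropy, and this is optimal for general classes (Corollary 1, Proposition 1).
4. We prove approximate identifiability, at a small fixed relative noise level and up to sign, shift and exchange, for a Bernoulli source and a Bernoulli channel (Theorem 4). We do the same for a Gaussian channel of comparable length, against competitors of bounded energy (Theorem 5).

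### B. Related Work

Without a prior, almost every pair of real sequences of even lengths at least four is unidentifiable [2]. Positive results usually place the inputs in random or generic subspaces [3]–[5], which amounts to coding with redundancy. Here the source is uncoded.

Classical blind equalization uses non-Gaussianity or a finite alphabet [6]–[8], with the channel fixed as the observation length grows. Sun and Donoho [9] give noise-stable guarantees for sparse sources and an inverse filter with $k$ taps, from on the order of $k\log k$ samples and an initial approximation. These results do not reach channels as long as the source.

For two long integer sequences, the closest results are the irreducibility theorems for random polynomials of Breuillard and Varjú [10], Bary-Soroker, Koukoulopoulos and Kozma [11], and Kogler [12], who proved the Odlyzko–Poonen conjecture. Irreducibility gives noiseless identifiability by unique factorization. That argument tolerates only noise that rounding removes, namely less than $1/2$ per sample. For binary inputs of length $n$, Theorem 4 tolerates noise of order $\sqrt n$ per sample.

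Dubickas and Konyagin [13] bound the number of integer polynomials of degree $N$ and measure at most a fixed $T>1$ by $T^{(1+o(1))N}$. Chern and Vaaler [14] compute the corresponding volume. We recall that subexponential counting for bounded $T$ has been considered by V. Dimitrov, and claim no priority for that case. Our application needs $T$ of order $\sqrt n$.

Several tools are borrowed. Inequality (8) is the elementary half of the Szegő–Wiener–Masani formula [15]. Prediction theory has been used to constrain integer-valued stationary processes by Borichev, Sodin and Weiss [16]. The chain of modules in Appendix B has the form used in Padé approximation algorithms [17], with each pivot chosen here by reducing a binary quadratic form. Lemma 2 is the standard theta series count, as in [18].

### C. Organization, Reading Guide and Notation

Section II gives the model, Section III states the results, and Section IV discusses their scope. The proofs are in the appendices. Appendices B and C contain the two main arguments.

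We identify a sequence $x$ with the polynomial $\sum_i x_it^i$, so convolution is multiplication. Coefficients outside the range of a sequence are zero. The symbol $\int$ denotes the mean over the unit circle, and $|\Omega|$ is the normalized measure of a subset of the circle. We write $\|x\|^2=\int|x|^2=\sum x_i^2$ and $\|x\|_1=\int|x|$. Logarithms are natural.

The *Mahler measure* is $M(x)=\exp\int\log|x|$, with $M(0)=0$. We have $M(x)\le\|x\|_1\le\|x\|$. By Jensen's formula, $M(x)$ is at least the modulus of the lowest nonzero coefficient of $x$. The letters $c,C$ denote positive constants that may change from line to line.

## II. System Model

### A. Sources and Channels

The symbols $x_0,\dots,x_{n-1}$ are independent with law $\mu$, whose support $\mathcal A\subset\mathbb Z$ is finite and has at least two points. Let $A=\max_{a\in\mathcal A}|a|$, let $p=\min_{a\in\mathcal A}\mu(a)$, and let $H(\mu)$ be the Shannon entropy. A *Bernoulli* sequence has independent uniform entries in $\{-1,1\}$.

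A channel is a real polynomial of any degree. Its *information rate* at noise level $\sigma>0$ is

$$
\mathcal I_\sigma(y)=\int\log\left(1+|y|^2/\sigma^2\right).
$$

This is twice the rate of white Gaussian signalling over the known channel in white noise of variance $\sigma^2$.

### B. Identifiability Definition

A *symmetry* of $\mathcal A$ is an affine map $s$ with $s(\mathcal A)=\mathcal A$. There are at most two, and for $\{-1,1\}$ they are the two signs. For $x\in\mathcal A^n$ and $x'\in\mathcal A^{n'}$ with $n'\le n$, put

$$
d(x,x')=1-\frac1n\max_{s,\;k\in\mathbb Z}\#\{0\le i<n:\ 0\le i+k<n',\ x'_{i+k}=s(x_i)\}.
$$

**Definition 1 (Robust identifiability).** The source $x$ is *$(\sigma,D)$-identifiable* with respect to $(y,\mathcal Y)$ if $d(x,x')<D$ for every word $x'$ over $\mathcal A$ of length at most $n$ and every $y'\in\mathcal Y$ such that

$$
\|xy-x'y'\|\le\sigma\sqrt n. \tag{2}
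$$

Every solution of (P) satisfies (2). The definition therefore covers all admissible noise vectors, including those chosen with knowledge of $x$ and $y$.

### C. Lifting

In the lifted language of [1], condition (2) says that the matrix $xy^T-x'y'^T$ is nearly annihilated by the convolution operator. We fix its rows $(y,y')$ and count its integer columns $w=(x,x')^T$. These are short vectors of the quadratic form

$$
Q(w)=\|x\|^2+\|x'\|^2+\sigma^{-2}\|xy-x'y'\|^2=\int w^*Ww. \tag{3}
$$

Here $W=\mathrm{Id}+\sigma^{-2}(y,-y')^*(y,-y')$ is a $2\times2$ matrix function on the circle, and

$$
W\succeq\mathrm{Id},\qquad \Delta:=\exp\int\log\det W=\exp\int\log\Big(1+\frac{|y|^2+|y'|^2}{\sigma^2}\Big)\ge e^{\mathcal I_\sigma(y)}. \tag{4}
$$

## III. Identifiability Results

### A. Deterministic Structure of Ambiguities

**Theorem 1.** Let $y,y'$ be channels with $\mathcal I_\sigma(y)\ge I>0$, and put $\tau=(2A^2+1)^{1/2}e^{-I/4}$. Let $\mathcal R$ be the set of pairs $(x,x')$ of integer polynomials of degree below $n$, with coefficients in $[-A,A]$, that satisfy (2). At least one of the following holds.

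(a) $|\mathcal R|\le e^{8\pi\tau n}$.

(b) There are $u,v\in\mathbb Z[t]$ of degree below $n$, with $v\ne0$ and $M(u),M(v)\le e^{I/4}$, such that $M(vx-ux')\le\tau\sqrt n$ for every $(x,x')\in\mathcal R$.

*Proof:* Appendix B.

The pairs in example (1) satisfy $vx-ux'=0$ with $u=1+t$ and $v=1-t$. The next theorem shows that few relations can arise in case (b), over all channels together.

**Theorem 2.** There is an absolute constant $C$ such that, for all $N\ge1$ and $0<\tau\le1/16$,

$$
\#\{u\in\mathbb Z[t]:\ \deg u<N,\ M(u)\le\tau\sqrt N\}\le\exp\left(CN\,\frac{\log\log(1/\tau)}{\log(1/\tau)}\right).
$$

*Proof:* Appendix C.

The scale $\sqrt N$ is exact. For fixed $\tau$, the exponentially many polynomials with $\lfloor\tau^2N\rfloor$ coefficients equal to $\pm1$ and the rest zero all have measure at most $\tau\sqrt N$.

Theorem 2 provides an absolute constant $\tau_0\in(0,1)$ such that, for every $n$,

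$$
\#\{u\in\mathbb Z[t]:\ \deg u<n,\ M(u)<\tau_0\sqrt n\}\le2^{n/2}. \tag{5}
$$

### B. Random Instance Identifiability

A random source rarely satisfies a given relation in a nontrivial way.

**Lemma 1.** Fix $u,v,r\in\mathbb Z[t]$ with $v\neq0$, a length $n'\le n$, and $D\in(0,1]$. The probability that some $x'\in\mathcal A^{n'}$ satisfies $vx-ux'=r$ and $d(x,x')\ge D$ is at most $e^{-p^2Dn/2}$.

*Proof:* Appendix D.

Let $\pi_n(T)$ be the largest probability of a set of at most $T$ source sequences. For uniform $\mu$ we have $\pi_n(T)\le T|\mathcal A|^{-n}$.

**Theorem 3 (Scaling law).** There is a constant $C$, depending only on $\mathcal A$, with the following property. Let $3\le I\le\log n$ and $\gamma=C(\log I)/I$. Fix a channel $y$ with $\mathcal I_\sigma(y)\ge I$, a finite class $\mathcal Y$ of channels, and $D\in(0,1]$. Then

$$
\Pr\big(x\text{ is not }(\sigma,D)\text{-identifiable}\big)\le\pi_n\big(e^{\gamma n}|\mathcal Y|\big)+e^{(\gamma-p^2D/2)n}. \tag{6}
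$$

**Corollary 1.** For all $\eta>0$ and $D\in(0,1]$ there are $I,c,n_0>0$, depending only on $\mu,\eta,D$, such that the probability in (6) is at most $e^{-cn}$ whenever

$$
n\ge n_0,\qquad \mathcal I_\sigma(y)\ge I,\qquad \log|\mathcal Y|\le(H(\mu)-\eta)n .
$$

The entropy threshold and the first term of (6) cannot be improved for general classes.

**Proposition 1.** For all large $n$ there is a channel $y\in\mathcal A^n$ with $\mathcal I_\sigma(y)\ge2\log(\tau_0\sqrt n/\sigma)$ for every $\sigma>0$, for which the following hold with $D=p/2$ at every noise level.

1. For each fixed $\eta>0$, some class $\mathcal Y\ni y$ with $\log|\mathcal Y|\le(H(\mu)+\eta)n$ has failure probability $1-o(1)$.
2. If $\mu$ is uniform, then for each integer $1\le T\le|\mathcal A|^n/2$, some class $\mathcal Y\ni y$ with $|\mathcal Y|\le T+1$ has failure probability at least $T|\mathcal A|^{-n}$.

*Proofs:* Appendix E.

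### C. Bernoulli and Gaussian Channels

Binary channels of length $n$ lie exactly at the threshold of Corollary 1, and real channels of that length lie above it. When the true channel is random, both cases can still be reduced to Theorem 3.

**Theorem 4.** For every $\delta>0$ there are $\epsilon,c,C>0$ with the following property. Let $x$ and $y$ be independent Bernoulli sequences of lengths $n\ge m$. With probability at least $1-Ce^{-cm}$, every pair $x'\in\{\pm1\}^n$, $y'\in\{\pm1\}^m$ with

$$
\|x\star y-x'\star y'\|\le\epsilon\sqrt{mn} \tag{7}
$$

is nearly trivial. That is, after possibly exchanging $x'$ and $y'$, there are $s\in\{\pm1\}$ and $k\in\mathbb Z$ such that

$$
x'_{i+k}=sx_i\ \text{ for at least }(1-\delta)n\text{ indices }i\in[0,n),
$$
$$
y'_{i-k}=sy_i\ \text{ for at least }(1-\delta)m\text{ indices }i\in[0,m).
$$

*Proof:* Appendix F.

Since $\mathbb E\|x\star y\|^2=mn$, the number $\epsilon$ is a relative noise level. It does not depend on $m$ or $n$.

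**Theorem 5.** For every $\delta>0$ and $K\ge2$ there are $\epsilon,c,C>0$ with the following property. Let $x$ be Bernoulli of length $n$, and let $y\in\mathbb R^m$ be an independent standard Gaussian vector, where $n/K\le m\le Kn$. With probability at least $1-Ce^{-cn}$, every $x'\in\{\pm1\}^n$ and $y'\in\mathbb R^m$ satisfying $\|y'\|\le K\sqrt m$ and (7) obey

$$
d(x,x')\le\delta,\qquad \|y-st^ky'\|_1\le\delta\sqrt m,
$$

where $s,k$ attain $d(x,x')$.

*Proof:* Appendix G.

## IV. Discussion

### A. The Role of the Information Rate

Theorem 3 does not need an invertible channel. If $|y|\ge1$ on a set of frequencies of measure $\beta$, then $\mathcal I_\sigma(y)\ge2\beta\log(1/\sigma)$. Any passband of fixed positive measure therefore suffices once $\sigma$ is a small constant. Nothing is assumed about the competing channels except their number.

### B. A Measure of Complexity

Suppose every member of an infinite class is within $\sigma/(2A)$, uniformly on the circle, of a member of a finite class $\mathcal Y$. Then $(\sigma,D)$-identifiability for $\mathcal Y$ implies $(\sigma/2,D)$-identifiability for the infinite class. So $\log|\mathcal Y|$ may be read as a metric entropy, as in [1], but of the channel prior rather than of the null space.

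For example, consider channels bounded by one on the circle, with $q$ real taps at unknown positions among $m$. For $\sigma\le1$ their metric entropy is at most $\log\binom mq+q\log(CA/\sigma)$. When $m=O(n)$, Corollary 1 allows $q$ to be a small constant multiple of $n$.

### C. The Role of $\delta$

For Bernoulli inputs, changing one symbol moves the output by $O(\sqrt m+\sqrt n)$. So does shifting the inputs by one place in opposite directions and repairing their ends. For long inputs both changes are below the noise in (7). The shift and the fraction $\delta$ of errors therefore cannot be removed.

### D. Limitations

The required signal-to-noise ratio is a very large constant, and we give no efficient method for solving (P). The alphabet must consist of integers. We also do not settle the case of an arbitrary deterministic real channel, competing against all real channels of its length, once that class exceeds the entropy threshold.

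## V. Conclusions

At a large fixed information rate, a random source on a finite integer alphabet can be approximately recovered through an unknown channel whenever the channel class has smaller entropy per symbol than the source. No larger threshold holds for all classes. For the independent ensembles of [1], linear convolution is robustly identifiable when both inputs are Bernoulli. It is also robustly identifiable when one is Bernoulli and the other Gaussian, for comparable lengths and bounded channel energy. With two Gaussian inputs, identifiability already fails without noise [2].

## References

[1] S. Choudhary and U. Mitra, "Identifiability scaling laws in bilinear inverse problems," arXiv:1402.2637.

[2] S. Choudhary and U. Mitra, "Fundamental limits of blind deconvolution," Parts I and II, arXiv:1411.3810 and arXiv:1503.03184.

[3] A. Ahmed, B. Recht and J. Romberg, "Blind deconvolution using convex programming," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

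[4] Y. Li, K. Lee and Y. Bresler, "Identifiability and stability in blind deconvolution under minimal assumptions," arXiv:1507.01308.

[5] M. Kech and F. Krahmer, "Optimal injectivity conditions for bilinear inverse problems with applications to identifiability of deconvolution problems," arXiv:1603.07316.

[6] A. Benveniste, M. Goursat and G. Ruget, "Robust identification of a nonminimum phase system," *IEEE Trans. Autom. Control*, vol. 25, 1980.

[7] D. Donoho, "On minimum entropy deconvolution," in *Applied Time Series Analysis II*, Academic Press, 1981.

[8] F. Gamboa and E. Gassiat, "Blind deconvolution of discrete linear systems," *Ann. Statist.*, vol. 24, 1996.

[9] Q. Sun and D. Donoho, "Convex sparse blind deconvolution," arXiv:2106.07053.

[10] E. Breuillard and P. Varjú, "Irreducibility of random polynomials of large degree," *Acta Math.*, vol. 223, 2019.

[11] L. Bary-Soroker, D. Koukoulopoulos and G. Kozma, "Irreducibility of random polynomials: general measures," *Invent. Math.*, vol. 233, 2023.

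[12] C. Kogler, "The Odlyzko–Poonen conjecture on irreducibility of random polynomials," arXiv:2609.26771.

[13] A. Dubickas and S. Konyagin, "On the number of polynomials of bounded measure," *Acta Arith.*, vol. 86, 1998.

[14] S.-J. Chern and J. Vaaler, "The distribution of values of Mahler's measure," *J. Reine Angew. Math.*, vol. 540, 2001.

[15] N. Wiener and P. Masani, "The prediction theory of multivariate stochastic processes, I," *Acta Math.*, vol. 98, 1957.

[16] A. Borichev, M. Sodin and B. Weiss, "Spectra of stationary processes on $\mathbb Z$," in *50 Years with Hardy Spaces*, Birkhäuser, 2018.

[17] B. Beckermann and G. Labahn, "A uniform approach for the fast computation of matrix-type Padé approximants," *SIAM J. Matrix Anal. Appl.*, vol. 15, 1994.

[18] J. Mazo and A. Odlyzko, "Lattice points in high-dimensional spheres," *Monatsh. Math.*, vol. 110, 1990.

[19] M. Ledoux, *The Concentration of Measure Phenomenon*, AMS, 2001.

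## Appendix A: Two Counting Lemmas

**Lemma 2.** Let $h_1,\dots,h_N$ be real functions and let $S>0$. At most $\exp(2\pi\sqrt{NS})$ vectors $k\in\mathbb Z^N$ satisfy

$$
\sum_{j=1}^N\big(k_j-h_j(k_1,\dots,k_{j-1})\big)^2\le S .
$$

*Proof.* For $\lambda>0$ and real $h$, separate the integer nearest to $h$ from the others and use $e^{-z}\le1/z$. This gives

$$
\sum_{k\in\mathbb Z}e^{-\lambda(k-h)^2}\le1+2\sum_{i\ge0}\frac1{\lambda(i+1/2)^2}=1+\frac{\pi^2}\lambda .
$$

Summing over $k_N$, then $k_{N-1}$, and so on, bounds the count by $e^{\lambda S}(1+\pi^2/\lambda)^N$. Take $\lambda=\pi\sqrt{N/S}$. ∎

**Lemma 3.** Let $\omega\ge0$ be a bounded function on the circle with $G=\exp\int\log\omega>0$. At most $\exp(2\pi\sqrt{NS/G})$ polynomials $g\in\mathbb Z[t]$ of degree below $N$ satisfy $\int|g|^2\omega\le S$.

*Proof.* Gram–Schmidt orthogonalization over $\mathbb R$, starting from $t^{N-1}$, gives

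$$
\int|g|^2\omega=\sum_{j<N}d_j\big(g_j-h_j(g_0,\dots,g_{j-1})\big)^2 .
$$

Here $d_j=\int|f_j|^2\omega$ for a polynomial $f_j$ whose lowest term is $t^j$. Jensen's inequality gives $d_j\ge M(f_j)^2G\ge G$. Apply Lemma 2. ∎

## Appendix B: Proof of Theorem 1

Put $S=(2A^2+1)n$, so that $Q(w)\le S$ on $\mathcal R$. Distances and projections are taken in the real Hilbert space obtained by completing $\mathbb R[t]^2$ under $Q$.

Let $P$ be a $2\times2$ matrix over $\mathbb R[t]$ with $\det P\neq0$. The Gram matrix of its columns is $\int P^*WP$, which is real by conjugate symmetry. Concavity of $\log\det$ gives

$$
\det\int P^*WP\ \ge\ \exp\int\log\det(P^*WP)=\Delta\,M(\det P)^2. \tag{8}
$$

**Step 1: a chain of modules.** We construct matrices $B_j$ over $\mathbb Z[t]$ with $\det B_j=\pm t^j$, and vectors $c_j$. The modules $\Lambda_j=B_j\mathbb Z[t]^2$ and their real spans $V_j=B_j\mathbb R[t]^2$ will satisfy

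$$
\Lambda_j=\mathbb Zc_j\oplus\Lambda_{j+1},\qquad d_j:=\operatorname{dist}(c_j,V_{j+1})^2\ge\tfrac12e^{I/2}. \tag{9}
$$

Start with $B_0=\mathrm{Id}$. Given $B_j$, define a binary quadratic form by

$$
\Sigma(\xi)=\operatorname{dist}(B_j\xi,\,tV_j)^2,\qquad \xi\in\mathbb R^2 .
$$

Its matrix is a limit of Gram matrices of the columns of $P=B_j(\mathrm{Id}+tE)$, with $E$ a real polynomial matrix. The lowest nonzero coefficient of $\det P$ is $\pm1$, so $M(\det P)\ge1$. By (4) and (8), $\det\Sigma\ge e^I$.

By Lagrange's reduction of binary forms, some primitive integer vector $\xi$ has $\Sigma(\xi)\le(\frac43\det\Sigma)^{1/2}$. Multiply $B_j$ on the right by an element of $GL_2(\mathbb Z)$ so that $\xi=(1,0)$. This does not change $\Lambda_j$. Write $B_j=(b\ \ c_j)$ and set $B_{j+1}=(b\ \ tc_j)$.

The direct sum in (9) is then clear. Also $V_{j+1}=\mathbb Rb+tV_j$, so

$$
d_j=\min_{\alpha\in\mathbb R}\Sigma(\alpha,1)=\frac{\det\Sigma}{\Sigma(1,0)}\ge\Big(\frac34\det\Sigma\Big)^{1/2}\ge\frac12e^{I/2}.
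$$

**Step 2: $\mathcal R$ meets few cosets of $\Lambda_{2n}$.** Each $w\in\mathbb Z[t]^2$ is congruent modulo $\Lambda_{2n}$ to a unique sum $\sum_{j<2n}k_jc_j$ with $k_j\in\mathbb Z$.

Let $c_j^\perp$ be the component of $c_j$ orthogonal to $V_{j+1}$. These vectors are mutually orthogonal. Each $c_j^\perp$ with $j<2n$ is also orthogonal to $\Lambda_{2n}$ and to all $c_i$ with $i>j$. Bessel's inequality gives

$$
Q(w)\ge\sum_{j<2n}d_j\big(k_j-h_j(k_0,\dots,k_{j-1})\big)^2
$$

for certain linear functions $h_j$. By (9) and Lemma 2, the number of cosets that meet $\mathcal R$ is at most

$$
\exp\Big(2\pi\sqrt{2n\cdot2Se^{-I/2}}\Big)=e^{4\pi\tau n}. \tag{10}
$$

**Step 3: differences within a coset lie on one line.** Let $\mathcal L$ be the set of elements of $\Lambda_{2n}$ of degree below $n$. It contains the difference of any two elements of $\mathcal R$ in the same coset. If $\mathcal L=\{0\}$, then (a) follows from (10).

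Suppose $\mathcal L\ne\{0\}$. The determinant of two elements of $\mathcal L$ is divisible by $\det B_{2n}=\pm t^{2n}$ and has degree below $2n$, so it vanishes. Since $\mathbb Z[t]$ has unique factorization, there is a vector $w_0=(u,v)^T$, with $u,v$ coprime in $\mathbb Z[t]$, such that every element of $\mathcal L$ equals $gw_0$ for some $g\in\mathbb Z[t]$. All of $u,v,g$ have degree below $n$. Put

$$
\omega=w_0^*Ww_0\ge|u|^2+|v|^2,\qquad G=\exp\int\log\omega .
$$

**Step 4: the dichotomy.** Suppose first that $G\ge e^{I/2}$. A difference $gw_0$ of two elements of $\mathcal R$ has $\int|g|^2\omega=Q(gw_0)\le4S$. By Lemma 3, each coset contains at most $e^{4\pi\tau n}$ elements of $\mathcal R$. With (10), this gives (a).

Suppose now that $G<e^{I/2}$. Then $M(u),M(v)\le G^{1/2}\le e^{I/4}$. If $v$ were zero, we would have $u=\pm1$ and $G=e^{\mathcal I_\sigma(y)}\ge e^I$. Hence $v\ne0$.

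For $w=(x,x')^T\in\mathcal R$, Hadamard's inequality gives, pointwise on the circle,

$$
|vx-ux'|^2\det W\le(w^*Ww)\,\omega .
$$

Taking geometric means, and bounding that of $w^*Ww$ by $Q(w)$, we obtain

$$
M(vx-ux')^2\le SG/\Delta\le Se^{-I/2}=\tau^2n .
$$

This is (b). ∎

## Appendix C: Proof of Theorem 2

We cover the polynomials of small measure by a small number of ellipsoids and apply Lemma 3 to each.

If $\tau\sqrt N<1$, only $u=0$ is counted. So assume $N\ge\tau^{-2}\ge256$. Put

$$
L=\max\Big\{2,\ \tfrac1{164}\log\tfrac1\tau\Big\},\qquad \varrho=e^{-L/N},\qquad J=\lceil N/L\rceil .
$$

Then $L\le\log N\le N/2$.

**Step 1: a smooth majorant.** Let $u\neq0$ have degree below $N$. Factoring $u$ gives

$$
|u(e^{i\theta})|=M(u)\prod_\alpha|1-\alpha e^{i\theta}|,
$$

with fewer than $N$ factors and all $|\alpha|\le1$. For $|\zeta|\le1$,

$$
|1-\varrho\zeta|^2-\varrho|1-\zeta|^2=(1-\varrho)(1-\varrho|\zeta|^2)\ge0 .
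$$

Consequently

$$
|u|\le M(u)\,e^{L/2}e^{\varphi},\qquad \varphi(\theta)=\sum_\alpha\log|1-\varrho\alpha e^{i\theta}|. \tag{11}
$$

We have $\int\varphi=0$ and $|\varphi|\le N\log N$. Differentiating twice gives $|\varphi''|\le\sum_\alpha|1-\varrho\alpha e^{i\theta}|^{-2}$. Hence

$$
\int|\varphi''|\le\frac N{1-\varrho^2}\le\frac{N^2}L. \tag{12}
$$

**Step 2: a discrete majorant.** Divide the circle into $J$ equal arcs $[\theta_j,\theta_{j+1})$, and put

$$
b_j=\frac{2\pi}J\int_{\theta_j}^{\theta_{j+1}}|\varphi''(\theta)|\,d\theta .
$$

By (12), $\sum_jb_j\le40N$. On arc $j$, the function $\varphi$ differs from its linear interpolant by at most $b_j$.

Let $a_j=\lceil\varphi(\theta_j)\rceil$. On arc $j$, define $\psi$ as the linear interpolant of $a_j$ and $a_{j+1}$, plus $\lceil b_j\rceil$. Then $\varphi\le\psi\le\varphi+2b_j+2$ on that arc, and so

$$
\int\psi\le80N/J+2\le81L. \tag{13}
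$$

**Step 3: counting the majorants.** The function $\psi$ is determined by $a_0$, $a_1$, the second differences of $(a_j)$, and the integers $\lceil b_j\rceil$. There are at most $N^C$ choices for $(a_0,a_1)$. Moreover,

$$
|a_{j+1}-2a_j+a_{j-1}|\le b_{j-1}+b_j+2 .
$$

The remaining data thus form at most $2J$ integers whose absolute values sum to at most $123N$. The number of functions $\psi$ that arise is at most

$$
N^C\,2^{2J}\binom{123N+2J}{2J}\le\exp\Big(CN\,\frac{\log L}L\Big). \tag{14}
$$

**Step 4: counting under one majorant.** If $M(u)\le\tau\sqrt N$, then (11) gives $\int|u|^2e^{-2\psi}\le\tau^2Ne^L$. By (13), the geometric mean of $e^{-2\psi}$ is at least $e^{-162L}$. Lemma 3 bounds the number of integer polynomials in this ellipsoid, including zero, by

$$
\exp\big(2\pi\tau e^{82L}N\big)\le\exp\big(C\sqrt\tau\,N\big).
$$

Multiplying by (14) proves the theorem. ∎

## Appendix D: Proof of Lemma 1

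Every symbol has probability at most $1-p$. If $u=0$, the relation determines $x$ and has probability at most $(1-p)^n$.

Otherwise, expand in formal Laurent series:

$$
x'=t^k(f_0+f_1t+\cdots)\,x+g,\qquad f_0\ne0,\quad g=-r/u .
$$

Comparing coefficients gives, for every integer $i$, a condition

$$
\sum_{l\ge0}f_lx_{i-l}\in\mathcal B_i. \tag{15}
$$

The deterministic set $\mathcal B_i$ equals $\mathcal A-g_{i+k}$ if $0\le i+k<n'$, and is a single point otherwise.

**Case 1: $f_l=0$ for all $l\ge1$.** Call $i\in[0,n)$ *free* if $f_0\mathcal A\subseteq\mathcal B_i$. For a free index we have $0\le i+k<n'$, the map $s(a)=f_0a+g_{i+k}$ is a symmetry of $\mathcal A$, and $x'_{i+k}=s(x_i)$. A symmetry is determined by its slope, so $s$ is the same for all free indices.

Thus $d(x,x')\ge D$ is possible only if at least $Dn$ indices are not free. Their conditions (15) are independent, and each has probability at most $1-p$. The total probability is at most $(1-p)^{Dn}$.

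**Case 2: there is a least $j\ge1$ with $f_j\ne0$.** Put $h=\max\{0,-k\}$. The conditions with $i<h$ determine $x_0,\dots,x_{h-1}$ successively. If $h\ge n$ we are done, so assume $h<n$.

Split $[h,\infty)$ into consecutive blocks of length $j$. Let $\mathcal J$ be the set of indices below $n$ in the first, third, fifth and subsequent odd blocks. Then $|\mathcal J|\ge(n-h)/2$.

Reveal $x_0,\dots,x_{h-1}$, and then the disjoint pairs $(x_l,x_{l+j})$ for $l\in\mathcal J$ in increasing order. When pair $l$ is reached, all symbols with index below $l$ are known. Condition (15) with $i=l+j$ therefore requires $f_0x_{l+j}+f_jx_l$ to lie in a known translate of $\mathcal B_{l+j}$.

- If $l+j<n$, the sumset $f_0\mathcal A+f_j\mathcal A$ has at least $2|\mathcal A|-1>|\mathcal A|$ points. The condition fails with conditional probability at least $p^2$.
- If $l+j\ge n+h$, then $x_{l+j}=0$ and $\mathcal B_{l+j}$ is a single point. The condition fails with conditional probability at least $p$.

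At most $h$ indices $l$ fall under neither alternative. Since $p\le1/2$, we have $1-p\le(1-p^2)^{3/2}$. The total probability is at most

$$
(1-p)^h(1-p^2)^{(n-3h)/2}\le(1-p^2)^{n/2}.
$$

All the bounds obtained are at most $e^{-p^2Dn/2}$. ∎

## Appendix E: Proofs of Theorem 3, Corollary 1 and Proposition 1

**Theorem 3.** Assume $\mathcal Y\ne\emptyset$. By increasing $C$ we make (6) trivial for $I$ below any given constant. So we may assume that the number $\tau$ of Theorem 1 satisfies $\tau\le e^{-I/8}\le1/16$. Since $I\le\log n$, we also have $e^{I/4}\le\tau\sqrt n$.

Apply Theorem 1 to each $y'\in\mathcal Y$. The channels satisfying (a) together involve at most $|\mathcal Y|e^{8\pi\tau n}$ sources. This gives the first term of (6).

For every other channel, each solution of (2) satisfies a relation $vx-ux'=r$ with $v\ne0$. Here $u,v,r$ are integer polynomials of degree below $2n$ and measure at most $\tau\sqrt n$. By Theorem 2 there are at most $\exp(Cn(\log I)/I)$ such triples, whatever $\mathcal Y$ is. Sum Lemma 1 over these triples and over the lengths $n'\le n$. The number of lengths is absorbed into $e^{\gamma n}$ because $I\le\log n$. This gives the second term. ∎

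**Corollary 1.** Choose $I$ so that $\gamma\le\min\{\eta/2,\ p^2D/4\}$. By Hoeffding's inequality, the sequences of probability greater than $e^{-(H(\mu)-\eta/4)n}$ have total probability at most $e^{-cn}$. Hence $\pi_n(e^{\gamma n}|\mathcal Y|)\le e^{-cn}+e^{-\eta n/4}$. ∎

**Proposition 1.** By (5), some $y\in\mathcal A^n$ has $M(y)\ge\tau_0\sqrt n$. This gives the bound on $\mathcal I_\sigma(y)$.

For a fixed shift and symmetry, the positions of $x$ fail to match $y$ independently, each with probability at least $p$. Hoeffding's inequality and a union bound over $O(n)$ choices give $\Pr(d(x,y)<p/2)\le e^{-cn}$ for large $n$.

If $x\in\mathcal Y$ and $d(x,y)\ge p/2$, the exact solution $(x',y')=(y,x)$ violates identifiability. For part 1, let $\mathcal Y$ consist of $y$ and a typical set of the source. For part 2, let it consist of $y$ and $T$ sequences $x$ with $d(x,y)\ge p/2$. ∎

## Appendix F: Proof of Theorem 4

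We need two lemmas, which are also used in Appendix G.

**Lemma 4.** For $b,\eta>0$ there are $c,C>0$ such that, for every measurable subset $\Omega$ of the circle, a Bernoulli or standard Gaussian sequence $w$ of length $m$ satisfies

$$
\Pr\Big(\Big|\,\big|\Omega\cap\{|w|\le b\sqrt m\}\big|-(1-e^{-b^2})|\Omega|\,\Big|>\eta\Big)\le Ce^{-cm}.
$$

*Proof.* Let $Z$ be standard complex Gaussian, so that $\Pr(|Z|\le b)=1-e^{-b^2}$. Approximate the indicator of a disc from above and below by smooth compactly supported functions $h$. It suffices to show that $\Psi(w)=\int\mathbf 1_\Omega\,h(w/\sqrt m)$ concentrates exponentially about $|\Omega|\,\mathbb Eh(Z)$.

At each point of the circle other than $\pm1$, the central limit theorem gives $\mathbb Eh(w/\sqrt m)\to\mathbb Eh(Z)$. By dominated convergence, $\mathbb E\Psi-|\Omega|\,\mathbb Eh(Z)\to0$ uniformly in $\Omega$.

By Parseval's identity, $\Psi$ is $(B/\sqrt m)$-Lipschitz and its Hessian has norm at most $B/m$, where $B$ depends only on $h$. We use the following standard fact [19]. A $\lambda$-Lipschitz function of $w$ deviates from its mean by more than $\eta$ with probability at most $Ce^{-c\eta^2/\lambda^2}$, provided that $w$ is Gaussian, or that $w$ is Bernoulli and the function is convex on $[-1,1]^m$ (Talagrand's inequality).

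In the Gaussian case apply this to $\Psi$. In the Bernoulli case apply it to $\Psi(w)+B\|w\|^2/(2m)$. This function is convex and $(2B/\sqrt m)$-Lipschitz on the cube, and the added term is constant on the vertices. ∎

If $\|x\|^2=n$ and $M(x)\ge\tau_0\sqrt n$, then $\int\log^+(|x|/\sqrt n)\le1$, and therefore

$$
\big|\{|x|<b\sqrt n\}\big|\le\frac{1+\log(1/\tau_0)}{\log(1/b)}\qquad(0<b<1). \tag{16}
$$

**Lemma 5.** For $\tau,K>0$ there is $D\in(0,1/2]$ with the following property. Let $x\in\{\pm1\}^n$ have $M(x)\ge\tau_0\sqrt n$. Let $x'$ be a $\pm1$ word of length at most $n$ with $d(x,x')\le D$, attained at $s,k$. If $\|y\|,\|y'\|\le K\sqrt m$ and $\|xy-x'y'\|\le D\sqrt{mn}$, then $\|y-st^ky'\|_1\le\tau\sqrt m$.

*Proof.* Put $R=y-st^ky'$. We have $\|x'-st^kx\|^2\le5Dn$ and

$$
xR=(xy-x'y')+(x'-st^kx)\,y' .
$$

Hence $\|xR\|_1\le(D+K\sqrt{5D})\sqrt{mn}$. Splitting the circle according to whether $|x|\ge b\sqrt n$ gives

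$$
\frac{\|R\|_1}{\sqrt m}\le\frac{D+K\sqrt{5D}}b+2K\,\big|\{|x|<b\sqrt n\}\big|^{1/2}.
$$

Choose $b$ using (16), and then choose $D$. ∎

We now prove Theorem 4. We may assume that $m$ is large. By Theorem 2, choose $\tau<\tau_0/3$ so that at most $2^{\delta m/2}$ integer polynomials of degree below $10m$ have measure at most $\tau\sqrt m$. Take $D\le\delta$ from Lemma 5 with $K=2$.

**Step 1: one competitor lies in a small class.** Let $\Omega=\{|y|\le\sqrt m/100\}$. Apply (5), and apply Lemma 4 first to $y$ and then to $x$ given $y$. Outside an event of probability $Ce^{-cm}$:

- $M(x)\ge\tau_0\sqrt n$ and $M(y)\ge\tau_0\sqrt m$;
- $|\Omega|\ge1/20000$;
- $|x|\le2\sqrt n$ on at least nine tenths of $\Omega$.

Suppose (7) holds. Then $|xy-x'y'|\le\sqrt{mn}/100$ outside a set of measure $10^4\epsilon^2$, which is at most $|\Omega|/10$ for small $\epsilon$. Thus $|x'y'|\le0.03\sqrt{mn}$ on at least eight tenths of $\Omega$. It follows that $y'\in\mathcal Y_m$ or $x'\in\mathcal Y_n$, where

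$$
\mathcal Y_l=\big\{w\in\{\pm1\}^l:\ |w|\le0.2\sqrt l\ \text{ on at least four tenths of }\Omega\big\}.
$$

These classes depend only on $y$. Since $1-e^{-0.04}<0.04$, Lemma 4 gives $|\mathcal Y_l|\le C2^le^{-c_0l}$ with absolute constants $C$ and $0<c_0<\log2$. As $m\le n$, the class $\mathcal Y=\mathcal Y_m\cup\mathcal Y_n$ has at most $C2^ne^{-c_0n}$ members.

**Step 2: the source.** Condition on a channel $y$ with the properties above, and put $\sigma=\epsilon\sqrt m$. Then $\mathcal I_\sigma(y)\ge2\log(\tau_0/\epsilon)$. For small $\epsilon$ and large $n$, Theorem 3 applies with $\gamma\le\min\{c_0/2,\ D/16\}$. So, with probability at least $1-Ce^{-cn}$, the source is $(\sigma,D)$-identifiable with respect to $(y,\mathcal Y)$.

If $y'\in\mathcal Y$, this gives $d(x,x')<D$. If $x'\in\mathcal Y$, it gives $d(x,y')<D$, which forces $m\ge(1-D)n\ge n/2$. In the latter case exchange $x'$ and $y'$. In both cases we now have $d(x,x')<D$, and $y'$ has length at most $2m$.

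**Step 3: the channel.** Take $\epsilon\le D$, and let $s,k$ attain $d(x,x')$. By Lemma 5, $R=y-st^ky'$ has $\|R\|_1\le\tau\sqrt m$.

The de la Vallée Poussin kernel has $L^1$ norm at most $3$. Its Fourier coefficients equal one on $[-m,m]$ and vanish outside $(-2m,2m)$. If $|k|\ge4m$, convolving $R$ with this kernel on the circle returns $y$. This would give $M(y)\le\|y\|_1\le3\tau\sqrt m$, which is false.

So $|k|<4m$, and $t^{4m}R$ is an integer polynomial of degree below $10m$ and measure at most $\tau\sqrt m$. There are at most $2^{\delta m/2}$ possibilities for $R$.

If $0\le i<m$ and $R_i\ne0$, then $y_i=\operatorname{sign}R_i$. A fixed $R$ with more than $\delta m$ such indices can therefore occur with probability at most $2^{-\delta m}$. A union bound excludes all these $R$, except with probability $2^{-\delta m/2}$. At the remaining indices $y'_{i-k}=sy_i$. ∎

## Appendix G: Proof of Theorem 5

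We show that any pair $(x,x')$ confused by the long Gaussian channel is also confused by two short channels. Theorem 3 then applies to the short channels.

We may assume that $n$ is large. Take $D\le\delta$ from Lemma 5 with $\tau=\delta$, and take $I$ in Theorem 3 so that $\gamma\le D/100$. The small constants $\sigma,\beta,\kappa,\epsilon$ are chosen below, in that order. Put $q=\lceil\beta n\rceil$, with $\beta$ small enough that $3q\le m$.

By (5), (16), Lemma 4 and Gaussian concentration, the following hold outside an event of probability $Ce^{-cn}$, for an absolute constant $b>0$:

- $M(x)\ge\tau_0\sqrt n$ and $\|y\|\le2\sqrt m$;
- $|x|\ge b\sqrt n$ and $|y|\ge b\sqrt m$ outside a set of measure $1/500$.

Let $(x',y')$ be as in the theorem. Apply Chebyshev's inequality to $x$, $y'$ and $xy-x'y'$. For small $\epsilon$ it gives a constant $B=B(K)\ge1$ such that

$$
|x|\le B\sqrt n\quad\text{and}\quad|x'|\ge\sqrt n/B\quad\text{outside a set of measure }1/300. \tag{17}
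$$

**Step 1: a large space of approximate solutions.** For fixed $x,x'\in\{\pm1\}^n$, let $T$ send $a\in\mathbb R^m$ to the component of $xa/\sqrt n$ orthogonal to $x'\mathbb R^m$. Condition (7) implies $\|Ty\|\le\epsilon\sqrt m$.

If $T$ has at least $q$ singular values above $\kappa$, the probability of this over $y$ is at most

$$
\Pr\big(\chi^2_q\le\epsilon^2m/\kappa^2\big)\le\Big(\frac{e\,\epsilon^2m}{\kappa^2q}\Big)^{q/2}\le8^{-n}
$$

for small $\epsilon$. Take a union bound over the $4^n$ pairs. Except with probability $2^{-n}$, every solution of (7) gives a map $T$ with fewer than $q$ singular values above $\kappa$. There is then a space of dimension $m-q$ of pairs $(a,a')\in\mathbb R^m\times\mathbb R^m$ on which $\|xa-x'a'\|\le\kappa\sqrt n\,\|a\|$.

**Step 2: short approximate solutions.** Consider the form

$$
\|a\|^2+\|a'\|^2+\frac{\|xa-x'a'\|^2}{\kappa^2n}.
$$

It is of type (3), with $\Delta\ge\tau_0^2/\kappa^2$. Let $\Gamma_l$ be its determinant on pairs of length $l$.

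By shift invariance, $\Gamma_{l+1}/\Gamma_l$ is the determinant of the Schur complement belonging to the two constant coefficients. That complement is the Gram matrix of the columns of some $P=\mathrm{Id}+tE$. Inequality (8) gives $\Gamma_{l+1}\ge\Delta\Gamma_l$.

On pairs of length $m$, Step 1 shows that $m-q$ eigenvalues are at most $2$. The trace is at most $4m/\kappa^2$. Applying the arithmetic–geometric mean inequality to the other $m+q$ eigenvalues gives $\Gamma_m\le2^m(4/\kappa^2)^{m+q}$. Therefore

$$
\Gamma_{3q}\le\Gamma_m\Delta^{-(m-3q)}\le(32/\tau_0^2)^m\kappa^{-8q}.
$$

On pairs of length $3q$ there are $6q$ eigenvalues, all at least one. The smallest $q$ are thus at most $(32/\tau_0^2)^{m/(5q)}\kappa^{-8/5}$. Since $m/q\le K/\beta$, this is at most $\sigma^2/(4\kappa^2)$ for small $\kappa$. We obtain a $q$-dimensional space $U$ of pairs of length $3q$ whose unit vectors satisfy

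$$
\|xa-x'a'\|\le\sigma\sqrt n/2. \tag{18}
$$

**Step 3: a short solution with a passband.** Let $(a,a')$ be a standard Gaussian vector of $U$, divided by $\sqrt q$, and put $\rho=|a|^2+|a'|^2$. Then $\int\mathbb E\rho=1$, and Bessel's inequality gives $\mathbb E\rho\le6$ pointwise. Since $\mathbb E\rho^2\le3(\mathbb E\rho)^2$,

$$
\mathbb E\int\rho^2\le18\le18\,\mathbb E\Big(\int\rho\Big)^2 .
$$

So some unit vector of $U$ has $\int\rho^2\le18$. For this vector, the Paley–Zygmund inequality gives $\rho\ge1/2$ on a set of measure at least $1/72$.

By (18), $|xa-x'a'|\le50\sigma\sqrt n$ outside a set of measure $10^{-4}$. Together with (17), this leaves a set of measure at least $1/200$ on which

$$
|a|+|a'|\ge2^{-1/2},\qquad |a'|\le B^2|a|+50B\sigma .
$$

For small $\sigma$, we have $|a|\ge1/(4B^2)$ on that set.

**Step 4: discretization.** There is a set $\mathcal Y$ of at most $e^{Cq/\sigma}$ channels that approximates every real polynomial of length $3q$ and norm at most one to within $\sigma/4$, uniformly on the circle.

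To construct it, sample each polynomial at $24q$ equally spaced points, and round the real and imaginary parts toward zero to multiples of $\sigma/32$. The squared moduli of the samples sum to at most $24q$, so Lemma 2 bounds the number of outcomes by $e^{Cq/\sigma}$. Choose one polynomial for each outcome. By Bernstein's inequality, the supremum of a polynomial of length $3q$ is at most twice its largest sample, which gives the stated accuracy.

Replace $a,a'$ by approximants $a_0,a_0'\in\mathcal Y$. By (18) and Step 3,

$$
\|xa_0-x'a_0'\|\le\sigma\sqrt n,\qquad \mathcal I_\sigma(a_0)\ge\frac1{100}\log\frac1{8B^2\sigma}.
$$

Choose $\sigma$ so that the last quantity is at least $I$. Then choose $\beta$ so that $|\mathcal Y|\le e^{\gamma n}$ for large $n$.

The set $\mathcal Y$ is deterministic. Apply Theorem 3 to each $a_0\in\mathcal Y$ with $\mathcal I_\sigma(a_0)\ge I$. Except with probability at most

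$$
e^{\gamma n}\big(e^{2\gamma n}2^{-n}+e^{(\gamma-D/8)n}\big)\le Ce^{-cn},
$$

every solution has $d(x,x')<D\le\delta$. Finally, take $\epsilon\le D$. Lemma 5 gives $\|y-st^ky'\|_1\le\delta\sqrt m$. ∎
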